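# Exact Shapley Values of Local Models: $d+\Theta(\sqrt d)$ Evaluations for Fixed Range $k\ge2$ on Connected Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When $d$ features lie on a known graph and interact only within distance $k$, the L-Shapley method of Chen, Song, Wainwright and Jordan returns their exact Shapley values. On a line it uses about $4^kd$ model evaluations, and recovering all interactions uses about $2^kd$. We ask how many evaluations are needed, assuming that each returns an exact real number. For every fixed $k\ge2$, on connected graphs of bounded degree, the answer is $d+\Theta(\sqrt d)$. For $k=1$ on a line, it is exactly $d+\lceil\log_2d\rceil+1$. Our algorithms are deterministic and nonadaptive, while the lower bounds allow randomization and adaptivity. The constant multiplying $\sqrt d$ in our upper bound is exponential in the neighborhood size. The leading constant $1$ depends on the Shapley weights being rational: for weighted Shapley values with algebraically independent weights, nothing is cheaper than recovering all interactions.

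## 1 Introduction

Shapley values [14] are a standard way of dividing a prediction among the input features. For a black-box model their cost is the number of masked inputs that must be evaluated, and without assumptions all $2^d$ are needed.

Chen, Song, Wainwright and Jordan [1] observed that text and images come with a graph, and that interactions between distant features may be weak. Their L-Shapley score examines only the $k$-neighborhood of each feature, and it is exact when longer interactions vanish. They count $2^{2k}d$ evaluations on a line and $2^{4k^2}d$ on a grid. Muschalik et al. [10] later gave an exact method that spends one evaluation on each possible interaction, which is about $2^kd$ on a line. That count equals the number of free parameters in the model, so it is a natural candidate for the optimum.

We show that the optimum is smaller, and we find it to second order. For fixed $k\ge2$, on a connected graph of bounded degree, the $d$ exact Shapley values require $d+\Theta(\sqrt d)$ evaluations. To first order, such a model is as cheap to explain as a model with no interactions. The algorithm makes one private evaluation for each feature. That evaluation also involves many distant features, whose contributions cancel against $O(\sqrt d)$ evaluations shared by all. The lower bound shows that $\sqrt{2d}$ additional evaluations are unavoidable. Range one behaves differently: on a line, the $4d$ evaluations of L-Shapley can be reduced to $d+\lceil\log_2d\rceil+1$ and no further.

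Section 2 fixes the setting, and Section 3 describes two algorithms. Section 4 states the bounds, extends the upper bound to approximately local models, and discusses earlier work. Section 5 gives examples and Section 6 lists open questions. The theorems are proved in the appendix.

## 2 Background and preliminaries

### 2.1 Local importance scores

Fix a model and an instance. An *importance score* assigns a real number $v(S)$ to each $S\subseteq[d]$, such as the model's output when the features outside $S$ are masked. One *evaluation* reveals one number $v(S)$. We write
$$u(S)=v(S)-v(\emptyset),\qquad m(S,i)=v(S)-v(S\setminus\{i\})\quad(i\in S).$$

The features are the nodes of a connected graph $G$, in which all distances and diameters are measured. Let $\mathcal N_k(i)$ be the set of nodes within distance $k$ of $i$, and let $K=\max_i|\mathcal N_k(i)|$. Let $\kappa_r$ be the least number of colors with which distinct nodes at distance at most $r$ can be colored differently. Greedy coloring gives $\kappa_r\le\max_i|\mathcal N_r(i)|$, and on a line $\kappa_r\le r+1$.

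**Definition 1.** A score is *$k$-local* if $m(S,i)=m(S\cap\mathcal N_k(i),i)$ whenever $i\in S$. The linear space of these scores is denoted by $\mathcal V_k$.

Every score has a unique expansion $v(S)=\sum_{T\subseteq S}\Delta_T$ in *interactions*, or dividends [5]. Since $m(S,i)=\sum_{i\in T\subseteq S}\Delta_T$, a score is $k$-local exactly when $\Delta_T=0$ for all $T$ of diameter greater than $k$. On a line with $d\ge k$ nodes, $\dim\mathcal V_k=(d-k+1)2^k$.

If the conditional independence assumptions of [1, Theorem 1] hold at every feature, the log-probability score used there is almost surely $k$-local. Another example is a logit of a network with receptive fields of diameter at most $k$, sum or mean pooling, and a linear output layer, when masked features are replaced by a baseline [10].

Our main algorithm needs only a weaker property. A score is *$r$-separable* if $u(S\cup T)=u(S)+u(T)$ whenever $S$ and $T$ are at distance greater than $r$. Every $k$-local score is $k$-separable, because no set of diameter at most $k$ meets both $S$ and $T$.

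### 2.2 Shapley values as lists of differences

The Shapley value of feature $i$ is
$$\phi_i(v)=\mathbb E\,m(S,i)=\sum_{T\ni i}\frac{\Delta_T}{|T|},$$
where $S$ consists of $i$ and its predecessors in a uniformly random order. The L-Shapley score is $\hat\phi^k_i(v)=\mathbb E\,m(S\cap\mathcal N_k(i),i)$. The two agree on $\mathcal V_k$.

A *rule of radius $k$ and length $\ell$* is a map of the form
$$\psi_i(v)=\theta\sum_{j=1}^{\ell}\big[v(A_{ij})-v(B_{ij})\big],\qquad A_{ij},B_{ij}\subseteq\mathcal N_k(i),\tag{1}$$
with a constant $\theta$. Repeated sets are allowed. Any rational combinations of the values $v(T)$, $T\subseteq\mathcal N_k(i)$, whose coefficients sum to zero for each $i$ can be written in this way: clear denominators and pad the lists with $A_{ij}=B_{ij}=\emptyset$.

**Lemma 1.** *L-Shapley is a rule of radius $k$ and length $\ell=\operatorname{lcm}(1,\dots,K)$. On $\mathcal V_k$, the Shapley value agrees with a rule of radius $k$ and length $\ell=\operatorname{lcm}(1,\dots,\kappa_k)$. In both cases $\theta=1/\ell$.*

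### 2.3 The cost of exact computation

Let $Q_k(G)$ be the least number of evaluations with which a deterministic algorithm can return $\phi(v)\in\mathbb R^d$ for every $v\in\mathcal V_k$. The algorithm knows $G$ and $k$, and may choose its evaluations adaptively.

A family $\mathcal S$ of sets *determines* a linear map $\psi$ on $\mathcal V_k$ if $\psi(v)=0$ for every $v\in\mathcal V_k$ that vanishes on $\mathcal S$. In that case $\psi(v)$ is a linear function of $(v(S))_{S\in\mathcal S}$. The next lemma is a version of the known principle that adaptivity does not help in linear problems [15, 17].

**Lemma 2.** *Suppose no family of at most $N$ sets determines $\psi$. Then any randomized adaptive algorithm making at most $N$ evaluations fails to return $\psi(v)$ with probability one, for Lebesgue-almost every $v\in\mathcal V_k$.*

Thus $Q_k(G)$ is the size of a smallest family that determines $\phi$. Neither randomization nor a restriction to a nonempty open subset of $\mathcal V_k$ lowers it.

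## 3 Methods

### 3.1 Pooled Shapley

Consider a rule (1) and an $r$-separable score. Split the features into $\kappa_{2k+r}$ *batches*, so that distinct features in a batch are at distance greater than $2k+r$. Fix a batch $I$ of size $M$. The neighborhoods of its features are more than $r$ apart, so
$$u\Big(\bigcup_{c\in I}T_c\Big)=\sum_{c\in I}u(T_c)\qquad\text{whenever }T_c\subseteq\mathcal N_k(c).\tag{2}$$
One evaluation can therefore carry one set for each feature of the batch. For $F\subseteq I$, write
$$A_j(F)=\bigcup_{c\in F}A_{cj},\qquad B_j(F)=\bigcup_{c\in F}B_{cj}.$$

**Two evaluations per feature.** Take a prime $p\ge\max(\ell,\sqrt M)$, label the batch by distinct points of $\mathbb F_p^2$, and choose $\ell$ directions. Let $L_j(b)$ be the set of features on the line through $b$ in direction $j$. These lines meet only at $b$, so (2) gives
$$\sum_ju(A_{bj})=\sum_ju\big(A_j(L_j(b))\big)-u\Big(\bigcup_jA_j\big(L_j(b)\setminus\{b\}\big)\Big).\tag{3}$$
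Only the last evaluation is private to $b$. Treating the sets $B_{bj}$ in the same way, we obtain the rule on the whole batch from at most $2M+2\ell p$ evaluations and $v(\emptyset)$.

**One evaluation per feature.** The two private evaluations enter $\psi_b$ with opposite signs, whereas a single evaluation can only add contributions. To merge them, we need sets whose indicators equal $+\mathbf 1_{\{b\}}$ modulo shared indicators. The punctured lines give only $-\mathbf 1_{\{b\}}$. We obtain the other sign by splitting $I\setminus\{b\}$ according to the first digit at which a label differs from that of $b$, and hashing the preceding digits.

Let $n\ge0$ be the least integer with $4^n\ge M$. Label each $c\in I$ by a distinct pair $(x_c,y_c)$ of polynomials in $\mathbb F_2[z]$ of degree less than $n$. The *digit* $c_s\in\mathbb F_2^2$ is the pair of coefficients of $z^s$, and $c_{<s}=(c_0,\dots,c_{s-1})$.

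For $0\le s\le n$ and $1\le j\le\ell$, let $\pi_{sj}\in\mathbb F_2[z]$ have as coefficients the binary digits of the integer $(n-s)\ell+j-1$, with the least significant digit as constant term. These polynomials are distinct. Put $\rho_s=\lfloor\log_2((n-s+1)\ell)\rfloor$ and define
$$h_{sj}(c)=\Big(x_c+\pi_{sj}y_c \bmod z^s,\ \ \text{the coefficients of }z^t\text{ in }y_c\text{ for }\max(0,s-\rho_s)\le t<s\Big).$$
This hash depends only on $c_{<s}$. It takes at most
$$2^{s+\rho_s}\le2^s(n-s+1)\ell\tag{4}$$
values. We say that $b$ and $c$ *collide at $(s,j)$* if $h_{sj}(b)=h_{sj}(c)$ and $b_{<s}\ne c_{<s}$.

The shared evaluations use the sets
$$F_{sj}(b)=\{c\in I:h_{sj}(c)=h_{sj}(b),\ c_s\ne b_s\}\quad(s<n),\qquad F_{nj}(b)=\{c\in I:h_{nj}(c)=h_{nj}(b)\}.$$
The private evaluation uses the collisions:
$$
\begin{aligned}
P_j(b)&=\{c\in I:\text{for some }s<n,\ b\text{ and }c\text{ collide at }(s,j)\text{ and }c_s\ne b_s\},\\
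R_j(b)&=\{c\in I:b\text{ and }c\text{ collide at }(n,j)\},\\
S_b&=\bigcup_{j=1}^\ell\big(A_j(P_j(b))\cup B_j(R_j(b))\big).
\end{aligned}
$$

**Definition 2.** The *pooled estimate* of the rule (1) at feature $b\in I$ is
$$\tilde\psi_b=\theta\,u(S_b)+\theta\sum_{j=1}^\ell\Big[u(A_j(I))-\sum_{s<n}u\big(A_j(F_{sj}(b))\big)-u\big(B_j(F_{nj}(b))\big)\Big].\tag{5}$$
*Pooled Shapley* applies (5) to either rule of Lemma 1, with $r=k$.

### 3.2 Gray-code Shapley

For $k=1$, a simpler method is available when $G$ is a subgraph of a hypercube. Let $\gamma:[d]\to\mathbb F_2^q$ be an injection under which adjacent features differ in exactly one coordinate. For $t\in\mathbb F_2^q$ and $\sigma\in\{\pm1\}$, let
$$S(t,\sigma)=\{i:\sigma(-1)^{\gamma(i)\cdot t}=1\}.$$
The $d+q+1$ functions
$$1,\qquad(-1)^{t_s}\ \ (s\in[q]),\qquad\sigma(-1)^{\gamma(i)\cdot t}\ \ (i\in[d])\tag{6}$$
are distinct characters of $\mathbb F_2^q\times\{\pm1\}$, and hence linearly independent.

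**Definition 3.** *Gray-code Shapley* chooses $d+q+1$ points $(t,\sigma)$ on which the functions (6) remain independent. It evaluates $v(S(t,\sigma))$ at these points and interpolates by a combination of the functions (6). Its output for feature $i$ is twice the coefficient of $\sigma(-1)^{\gamma(i)\cdot t}$.

## 4 Properties

### 4.1 The number of evaluations

**Theorem 1.** *For a rule of radius $k$ and length $\ell$, the pooled estimates are exact on every $r$-separable score. Together they use at most $d+26\,\ell^2\sqrt{\kappa_{2k+r}\,d}$ evaluations, all chosen in advance. In particular,*
$$Q_k(G)\le d+26\operatorname{lcm}(1,\dots,\kappa_k)^2\sqrt{\kappa_{3k}\,d}.$$

Hanson [4] proved that $\operatorname{lcm}(1,\dots,n)<3^n$. On a line, the bound is therefore at most $d+26\cdot9^{k+1}\sqrt{(3k+1)d}$.

**Theorem 2.** *Let $G$ be connected, with $d\ge3$, and let $k\ge2$. Let $\tau$ be the largest size of a set of diameter at most $k$. Then*
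$$Q_k(G)\ge d+\max\big\{\sqrt{2d},\ 2^\tau-\tau\big\}.$$

For fixed $k\ge2$ and a fixed bound on the degree, the two theorems give
$$Q_k(G)=d+\Theta(\sqrt d)$$
on all connected graphs. On a line with $d>k$ we have $\tau=k+1$, so some exponential dependence on $k$ must remain in the excess over $d$.

At range one, the excess can be much smaller.

**Theorem 3.** *Every connected graph satisfies $Q_1(G)\ge d+\lceil\log_2d\rceil+1$. If $G$ is a subgraph of the $q$-dimensional hypercube, Gray-code Shapley is exact on $\mathcal V_1$, so $Q_1(G)\le d+q+1$. Consequently,*
$$Q_1(G)=d+\lceil\log_2d\rceil+1$$
*for every line, and for every grid whose side lengths are powers of two.*

### 4.2 Scores that are not exactly local

Chen et al. also study scores that are additive over connected components, as in Myerson's graph games [11]. These scores can have interactions of any diameter, but they are $1$-separable. The L-Shapley and C-Shapley scores of order $k$ defined in [1] have rational weights, and both are rules whose length is bounded in terms of $K$. For fixed $k$ and bounded degree, Theorem 1 therefore computes either of them exactly from $d+O(\sqrt d)$ evaluations of such a score.

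Pooling also tolerates approximate locality. Suppose $v$ is random, for instance through the choice of instance, and
$$\mathbb E\,\big|m(S,i)-m(S\cap\mathcal N_k(i),i)\big|\le\delta\qquad\text{for every set }S\text{ and every }i\in S.\tag{7}$$
If the hypothesis of [1, Theorem 1] holds at every feature with parameter $\varepsilon$, its proof gives (7) with $\delta=4\varepsilon$. Errors accumulate within a batch, so we limit the batch size.

**Theorem 4.** *Assume (7), fix an integer $n\ge0$, and let $\ell=\operatorname{lcm}(1,\dots,K)$. There is a nonadaptive algorithm that makes at most*
$$(1+13\ell^22^{-n})\,d+13\ell^22^n\kappa_{3k}$$
*evaluations and returns estimates with*
$$\mathbb E|\tilde\phi_i-\phi_i|\le\big(1+2K4^n(n+3)\big)\delta\qquad\text{for every }i.$$

For each $\eta>0$, this gives error $O(\delta)$ from $(1+\eta)d+O(1)$ evaluations. The constants depend on $\eta$, $k$ and the maximum degree, but not on $d$. The error constant is much larger than that of unpooled L-Shapley.

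### 4.3 The role of rational weights

Our construction realizes a weight by repeating a set. The next theorem shows that the need for rational weights belongs to the problem itself.

**Theorem 5.**

*(a) Fix $k$ and real numbers $\mu_1,\dots,\mu_{k+1}$ whose span over $\mathbb Q$ has dimension $D$. On a line, the least number of evaluations that determines all the values $\sum_{T\ni i}\mu_{|T|}\Delta_T$ of a $k$-local score is $Dd+O(\sqrt d)$.*

*(b) Let $\omega_1,\dots,\omega_d>0$ be algebraically independent over $\mathbb Q$, and write $\omega(T)=\sum_{j\in T}\omega_j$. The least number of evaluations that determines all the weighted Shapley values $\sum_{T\ni i}\Delta_T\,\omega_i/\omega(T)$ of a $k$-local score is $\dim\mathcal V_k$.*

Part (a) covers the semivalues of [2]. For example, retaining every other feature independently with probability $p$ gives $\mu_t=p^{t-1}$. The asymptotic cost per feature is then the smaller of $k+1$ and the algebraic degree of $p$, taken as infinite if $p$ is transcendental. The weighted values in (b) are those of [6].

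### 4.4 Connections with related work

#### 4.4.1 Exact Shapley values

The closest algorithms are L-Shapley [1] and GraphSHAP-IQ [10]. Both evaluate enough sets to recover every interaction of a local score. On a line, Pooled Shapley observes asymptotically only a fraction $2^{-k}$ of these degrees of freedom.

The closest lower bounds are those of Uribarri and Matakos [17], who restrict the size of interactions and allow them at any location. They show that about $d^2/2$ evaluations are needed at order three and about $d^2$ at order four. At order two the answer is $2d$, the classical bound for designs of resolution IV [8, 18]. These results do not determine the cost when a graph is known. Theorem 3 shows that a known line roughly halves the cost at order two. Its upper bound uses the familiar device from fractional factorial design of aliasing unwanted effects with one another.

#### 4.4.2 Pooling and coding

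Savings from treating many instances together go back to coin weighing [7] and to Uhlig's mass production of Boolean functions [16]. The unknowns here are arbitrary reals, so several answers cannot be packed into the digits of one measurement.

Identity (3) adapts the use of lines and Steiner systems to form disjoint recovery sets in codes for private information retrieval [3]. The proof of the $\sqrt{2d}$ bound borrows the idea of counting coordinatewise products from the redundancy bounds of Rao and Vardy [13] and Wootters [19]. Splitting a comparison at the first differing digit is also standard; see [9] for background on hashing and equality tests. The new steps are the disjoint sets of both signs, which give leading constant one over the reals, and the product identity that brings the counting argument to bear on Shapley values.

## 5 Examples

Take a line with four features and $k=1$, so that $\dim\mathcal V_1=8$. With the Gray code $00,01,11,10$, it suffices to evaluate the seven sets
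$$\emptyset,\quad12,\quad13,\quad14,\quad23,\quad34,\quad1234.$$
For instance, $\phi_1=\tfrac12[v(1234)+v(13)-v(23)-v(34)]$. By Theorem 3, six evaluations cannot give all four values.

The table lists counts for exactly $k$-local scores. They come from the formulas above and are not experiments. The L-Shapley column uses the counts stated in [1].

| Graph | $k$ | L-Shapley | All interactions | Order-two design | This paper |
|---|---|---|---|---|---|
| Line, $d=326$ | 1 | 1,304 | 652 | 652 | 336 (optimal) |
| $32\times32$ grid | 1 | 16,384 | 3,009 | 2,048 | 1,035 (optimal) |
| Line, $d=1183$ | 2 | 18,928 | 4,728 | not exact | 3,459 |

The last entry uses the two-evaluation scheme (3), with seven batches, $\ell=6$ and $p=13$. The constant in Theorem 1 is large: for $k=2$ on a line, its bound falls below $\dim\mathcal V_2$ only at about $7\times10^5$ features.

## 6 Discussion

For fixed range and bounded degree, exact Shapley values cost asymptotically one evaluation per feature. On connected graphs and from range two on, the additional cost has order $\sqrt d$.

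We do not know whether the coefficient of $\sqrt d$ must grow with $k$. On a line our bounds place it between $\sqrt2$ and $2^{O(k)}$. At range one, on general connected graphs of bounded degree, the additional cost lies between $\Omega(\log d)$ and $O(\sqrt d)$, and we do not know which property of the graph decides it.

## Appendix A. Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We use the integral form of the Shapley weights [12]. For $0\le t<\kappa$, let
$$w_{\kappa,t}=\int_0^1p^t(1-p)^{\kappa-1-t}\,dp=\frac1{\kappa\binom{\kappa-1}{t}}.$$
Expanding the integrand shows that this is an integer combination of $1,\frac12,\dots,\frac1\kappa$. Hence $\ell w_{\kappa,t}$ is a positive integer whenever $\operatorname{lcm}(1,\dots,\kappa)$ divides $\ell$. The weights $w_{\kappa,|C|}$ sum to one over the subsets $C$ of a set of size $\kappa-1$.

L-Shapley gives the difference $v(C\cup\{i\})-v(C)$ the weight $w_{\kappa,|C|}$, where $C\subseteq\mathcal N_k(i)\setminus\{i\}$ and $\kappa=|\mathcal N_k(i)|\le K$. Listing this difference $\ell w_{\kappa,|C|}$ times proves the first claim.

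For the second, fix a coloring with $\kappa=\kappa_k$ colors as in Section 2.1. For a set $C$ of colors other than that of $i$, let $B(C)$ consist of the features in $\mathcal N_k(i)$ with color in $C$. Consider
$$\sum_Cw_{\kappa,|C|}\big[v(B(C)\cup\{i\})-v(B(C))\big].$$
A set $T\ni i$ of diameter at most $k$ lies in $\mathcal N_k(i)$ and has distinct colors. So $\Delta_T$ occurs in the bracket exactly when $C$ contains $|T|-1$ specified colors, and its total weight is $\int_0^1p^{|T|-1}dp=1/|T|$. On $\mathcal V_k$ the sum is therefore $\phi_i$. Repeating differences as before completes the proof. ∎

*Proof of Lemma 2.* Algorithms are assumed measurable. Fix the random seed and a family $\mathcal S$ of at most $N$ sets. Choose $g\in\mathcal V_k$ that vanishes on $\mathcal S$ and has $\psi(g)\ne0$.

If the algorithm evaluates exactly $\mathcal S$ on input $v$, it behaves identically on every $v+tg$, and so is correct for at most one $t$. The inputs on which it evaluates $\mathcal S$ and is correct thus meet each line parallel to $g$ at most once. They form a null set. There are finitely many families $\mathcal S$, and Fubini's theorem handles the seed. ∎

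### A.2 Proof of Theorem 1

Fix a batch $I$ of size $M$. We first establish two combinatorial facts.

**Lemma 3.** *Two features of $I$ collide at no more than one pair $(s,j)$. Consequently, for each $b$, the $2\ell$ sets $P_j(b)$ and $R_j(b)$ are pairwise disjoint.*

*Proof.* Suppose $b$ and $c$ collide at distinct pairs $(s,j)$ and $(s',j')$, with $s\le s'$. Put $x=x_b+x_c$ and $y=y_b+y_c$. The first components of the two hashes give
$$x+\pi_{sj}y\equiv x+\pi_{s'j'}y\equiv0\pmod{z^s}.$$
Thus $z^s$ divides $(\pi_{sj}+\pi_{s'j'})y$.

Both polynomials encode integers smaller than $(n-s+1)\ell$. Their sum is therefore nonzero and of degree at most $\rho_s$, so it contains at most $\rho_s$ factors of $z$. It follows that $z^{\max(0,s-\rho_s)}$ divides $y$.

The second component of $h_{sj}$ shows that the remaining coefficients of $y$ below degree $s$ vanish too. Hence $y\equiv0$, and then $x\equiv0$, modulo $z^s$. This says that $b_{<s}=c_{<s}$, which contradicts the collision at $(s,j)$. ∎

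**Lemma 4.** *For every $b\in I$ and every $j$, the following identities of real functions on $I$ hold:*
$$\mathbf 1_{P_j(b)}=\mathbf 1_{\{b\}}-\mathbf 1_I+\sum_{s<n}\mathbf 1_{F_{sj}(b)},\qquad\mathbf 1_{R_j(b)}=-\mathbf 1_{\{b\}}+\mathbf 1_{F_{nj}(b)}.$$

*Proof.* The second identity holds because $c_{<n}$ identifies $c$. Both sides of the first vanish at $b$.

Let $c\ne b$, and let $s_0$ be the first position at which their digits differ. For $s<s_0$ we have $c_s=b_s$, so $c\notin F_{sj}(b)$. For $s=s_0$ the prefixes agree, hence so do the hashes, and $c\in F_{sj}(b)$. For $s_0<s<n$ the prefixes differ, so $c\in F_{sj}(b)$ exactly when $b$ and $c$ collide at $(s,j)$ and $c_s\ne b_s$.

By Lemma 3, this last event occurs for at most one $s$. It occurs precisely when $c\in P_j(b)$. Therefore $\sum_{s<n}\mathbf 1_{F_{sj}(b)}(c)=1+\mathbf 1_{P_j(b)}(c)$, as required. ∎

**Exactness.** By Lemma 3, the union defining $S_b$ uses at most one set for each feature of $I$. Equation (2) gives
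$$u(S_b)=\sum_j\Big[\sum_{c\in P_j(b)}u(A_{cj})+\sum_{c\in R_j(b)}u(B_{cj})\Big].$$
Substituting Lemma 4 and applying (2) again, we obtain
$$u(S_b)=\sum_j\Big[u(A_{bj})-u(B_{bj})-u(A_j(I))+\sum_{s<n}u\big(A_j(F_{sj}(b))\big)+u\big(B_j(F_{nj}(b))\big)\Big].$$
Comparison with (5) shows that $\tilde\psi_b=\psi_b$.

**Counting.** There are at most $M$ sets $S_b$. Fix $j$. For $s<n$, the set $F_{sj}(b)$ depends only on $h_{sj}(b)$ and on the digit $b_s$, which has four values. The set $F_{nj}(b)$ depends only on $h_{nj}(b)$.

We use (4) and the identity $\sum_{s<n}2^s(n-s+1)=3\cdot2^n-n-3$. Including $A_j(I)$, the number of shared evaluations for this $j$ is at most
$$4\ell\,(3\cdot2^n-n-3)+2^n\ell+1\le13\cdot2^n\ell-1.$$
After summing over $j$ and adding the empty set, the batch costs at most
$$M+13\cdot2^n\ell^2\le M+26\,\ell^2\sqrt M.\tag{8}$$
There are $\kappa_{2k+r}$ batches, and their sizes sum to $d$. The Cauchy–Schwarz inequality gives the stated total. The bound on $Q_k(G)$ follows from Lemma 1 with $r=k$. ∎

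### A.3 Proof of Theorem 2

Let $\mathcal S$ determine $\phi$ on $\mathcal V_k$, and write $\bar v\in\mathbb R^{\mathcal S}$ for the restriction of a score $v$. There is a linear map $\Lambda:\mathbb R^{\mathcal S}\to\mathbb R^d$ with $\Lambda\bar v=\phi(v)$ for all $v\in\mathcal V_k$. Define
$$W=\{\bar v:v\in\mathcal V_k,\ \phi(v)=0\},\qquad w=\dim W.$$

Let $\chi_i(S)=1$ if $i\in S$ and $\chi_i(S)=-1$ otherwise, and let $e_i$ be the $i$th coordinate vector. Shapley values are symmetric, vanish on irrelevant features, and sum to $v([d])-v(\emptyset)$. For distinct $a,b,c$, these properties give
$$\phi(1)=0,\qquad\phi(\chi_a)=2e_a,\qquad\phi(\chi_a\chi_b)=0,\qquad\phi(\chi_a\chi_b\chi_c)=\tfrac23(e_a+e_b+e_c).\tag{9}$$
In particular $\Lambda$ is onto. Since $W\subseteq\ker\Lambda$,
$$|\mathcal S|\ge d+w.\tag{10}$$
Inequality (10) holds for every $k$. It remains to bound $w$ from below.

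**The square-root bound.** Let $W^2$ be the span of the coordinatewise products of pairs of vectors in $W$. It is spanned by products of basis vectors, so $\dim W^2\le w(w+1)/2$. It contains $W$, because $W$ contains the constant vector $1$.

Let $\{a,b,c\}$ be a connected triple. Its diameter is at most $2\le k$, so every score depending only on these three features is $k$-local. By (9), the scores
$$f=\chi_a\chi_b\qquad\text{and}\qquad g=3\chi_a\chi_b\chi_c-\chi_a-\chi_b-\chi_c$$
have zero Shapley values. Thus $\bar f,\bar g\in W$. Their product is the $k$-local score
$$fg=3\chi_c-\chi_a-\chi_b-\chi_a\chi_b\chi_c,$$
and (9) gives
$$\Lambda(\bar f\bar g)=\phi(fg)=\tfrac83\,(2e_c-e_a-e_b).$$

Permuting $a,b,c$ and subtracting shows that $\Lambda(W^2)$ contains $e_a-e_b$ for any two members of a connected triple. Since $G$ is connected and $d\ge3$, every edge lies in such a triple. The differences along edges span a space of dimension $d-1$.

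The restriction of $\Lambda$ to $W^2$ therefore has rank at least $d-1$, and its kernel contains $W$. Hence
$$\frac{w(w+1)}2\ge(d-1)+w.$$
This forces $w\ge2$, and so $w^2\ge2d-2+w\ge2d$.

**The exponential bound.** Let $U$ have size $\tau$ and diameter at most $k$. The scores depending only on $S\cap U$ form a subspace of $\mathcal V_k$ of dimension $2^\tau$.

For $T\subseteq U$, the score $\mathbf 1\{S\cap U=T\}$ has a nonzero Shapley value at each $i\in U$, since the marginal contributions of $i$ have one sign and are not all zero. So some $S\in\mathcal S$ satisfies $S\cap U=T$. Restriction to $\mathcal S$ is therefore injective on this subspace. The map $\phi$ has rank at most $\tau$ there, which gives $w\ge2^\tau-\tau$.

Combining both bounds with (10) proves the theorem. ∎

### A.4 Proof of Theorem 3

**Lower bound.** Use the notation of Section A.3 with $k=1$. By (9), the space $W$ contains $1$ and the sign vector $\bar\chi_a\bar\chi_b$ of every edge $ab$. Choose edge vectors $\zeta_1,\dots,\zeta_t$ that, together with $1$, form a basis for the span of $1$ and all edge vectors. Then $w\ge t+1$.

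Partition $\mathcal S$ according to the values of $(\zeta_1,\dots,\zeta_t)$. There are at most $2^t$ parts, and every edge vector is constant on each part. Multiplying edge vectors along a path from $1$ to $i$ shows that $\bar\chi_1\bar\chi_i$ is also constant on each part.

The vectors $\bar\chi_1,\dots,\bar\chi_d$ are linearly independent, because $\Lambda\bar\chi_i=2e_i$. They remain independent after multiplication by the sign vector $\bar\chi_1$. Hence $d\le2^t$, and (10) gives $|\mathcal S|\ge d+\lceil\log_2d\rceil+1$.

**Upper bound.** A subgraph of a hypercube has no triangles, so every $1$-local score has the form
$$v=\alpha_0+\sum_i\alpha_i\chi_i+\sum_{ij\text{ an edge}}\beta_{ij}\chi_i\chi_j.$$
By (9), $\phi_i(v)=2\alpha_i$.

At $S(t,\sigma)$ we have $\chi_i=\sigma(-1)^{\gamma(i)\cdot t}$. If the labels of an edge $ij$ differ in coordinate $s$, then $\chi_i\chi_j=(-1)^{t_s}$. Thus $v(S(t,\sigma))$ is a combination of the functions (6), in which $\sigma(-1)^{\gamma(i)\cdot t}$ has coefficient $\alpha_i$. The interpolation in Definition 3 is unique, so it returns $\phi_i(v)$.

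The first $d$ words of the reflected Gray code embed a line in the hypercube of dimension $\lceil\log_2d\rceil$. Concatenating two Gray codes embeds the $2^a\times2^b$ grid in dimension $a+b$. In both cases the bounds coincide. ∎

### A.5 Proof of Theorem 4

Cut each of the $\kappa_{3k}$ batches into pieces of size $4^n$, leaving at most one smaller piece per batch. Apply (5) to the L-Shapley rule on each piece. There are at most $d/4^n+\kappa_{3k}$ pieces. By (8), each costs at most $13\cdot2^n\ell^2$ evaluations beyond its size. This gives the stated count.

We next bound the error in (2) on one piece $I$. Let $T=\bigcup_{c\in I}T_c$ with $T_c\subseteq\mathcal N_k(c)$. For $a\in T$, let $T^a=T\cap\{1,\dots,a\}$. Telescoping gives
$$u(T)-\sum_cu(T_c)=\sum_c\sum_{a\in T_c}\big[m(T^a,a)-m(T^a\cap T_c,a)\big].$$
The neighborhoods are more than $k$ apart, so $T^a$ and $T^a\cap T_c$ have the same intersection with $\mathcal N_k(a)$. By (7), each bracket has expected absolute value at most $2\delta$. Since $|T|\le K4^n$, the expected error in (2) is at most $2K4^n\delta$.

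Replace each pooled value in (5) by the corresponding sum $\sum_cu(T_c)$. By Lemmas 3 and 4, the result is exactly $\hat\phi^k_b$. Formula (5) has at most $1+\ell(n+2)$ terms, each with coefficient $\pm1/\ell$. Therefore
$$\mathbb E|\tilde\phi_b-\hat\phi^k_b|\le2K4^n(n+3)\delta.$$
Finally, averaging (7) over a random order gives $\mathbb E|\hat\phi^k_b-\phi_b|\le\delta$. ∎

### A.6 Proof of Theorem 5

For a family $\mathcal S$, let $Z$ be the space of $k$-local scores that vanish on $\mathcal S$. Its codimension in $\mathcal V_k$ is at most $|\mathcal S|$. It is defined by integer equations in the interactions, so it has a basis of scores with rational interactions.

**Part (a).** Call the given map $\psi$. Choose a basis $\xi_1,\dots,\xi_D$ of the rational span of the $\mu_t$, and write $\mu_t=\sum_aC_{at}\xi_a$. The rational matrix $C$ has rank $D$. Put
$$\sigma_{it}(v)=\sum_{T\ni i,\ |T|=t}\Delta_T,\qquad\psi^a_i=\sum_{t=1}^{k+1}C_{at}\sigma_{it},$$
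so that $\psi=\sum_a\xi_a\psi^a$ on $\mathcal V_k$.

For nonempty $T$, the coefficients in $\Delta_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}v(U)$ sum to zero. Each $\psi^a$ therefore agrees on $\mathcal V_k$ with a rule of radius $k$ whose length is bounded independently of $d$. Applying Theorem 1 to these $D$ rules uses $Dd+O(\sqrt d)$ evaluations.

Conversely, suppose $\mathcal S$ determines $\psi$. On a rational basis vector of $Z$, all the numbers $\psi^a_i$ are rational and $\sum_a\xi_a\psi^a_i=0$. They must all vanish. So $|\mathcal S|$ is at least the rank of $(\psi^1,\dots,\psi^D)$.

For $d>k$ and each $t\le k+1$, the $d-t+1$ intervals of length $t$ have linearly independent indicator vectors. The image of $v\mapsto(\sigma_{it}(v))_{i,t}$ thus has codimension at most $k(k+1)/2$ in $\mathbb R^{d\times(k+1)}$. The matrix $C$ maps the latter space onto $\mathbb R^{d\times D}$. Hence $|\mathcal S|\ge Dd-k(k+1)/2$.

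**Part (b).** Evaluating every set of diameter at most $k$, including the empty set, recovers all interactions with $\dim\mathcal V_k$ evaluations.

Conversely, suppose $\mathcal S$ determines the weighted values, and let $v\in Z$ have rational interactions. Then
$$\sum_{T\ni i}\frac{\Delta_T}{\omega(T)}=0\qquad\text{for every }i.$$
By algebraic independence, these are identities of rational functions in $\omega_1,\dots,\omega_d$. The linear forms $\omega(T)$ vanish on distinct hyperplanes, so their reciprocals are linearly independent. Thus $\Delta_T=0$ for all nonempty $T$, and $v$ is constant. Since $\mathcal S$ is nonempty and $v$ vanishes on it, $v=0$. It follows that $Z=\{0\}$ and $|\mathcal S|\ge\dim\mathcal V_k$. ∎
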